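# How Many Points per Measure Does Laplace Learning on Wasserstein Space Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace learning on a submanifold of Wasserstein space has a continuum limit when the number $n$ of measures and the number $m$ of points observed from each both tend to infinity. We ask how far the requirement on $m$ can be lowered, by any method. For a generic submanifold the answer is exactly four. Clouds of four points determine the limiting energy, whereas the law of clouds of three points is shared by another smooth submanifold whose spectral gap is arbitrarily small. Uniformly over submanifolds, no fixed $m$ is enough. For submanifolds parameterised by a torus, and $n$ at least a fixed power of $m$, the minimax error for each nonzero eigenvalue of the limit has order $1/(m\min\{m,\log n\})$, in every ambient dimension.

## 1 Introduction

Data often come in groups: a patient is represented by a sample of cells, and a shape by points drawn from its surface. It is natural to view each group as a sample from an unobserved probability measure and to compare groups in the 2-Wasserstein distance $d_{\mathrm W^2}$.

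Antony Oliver, Roberts, Schönlieb and Thorpe [1] analysed Laplace learning [2] for such data. They consider a submanifold $\Lambda=E(\mathcal S)$ of probability measures on $\Omega\subset\mathbb R^k$, parameterised by a $d$-dimensional space $\mathcal S$. Measures $\mu_1,\dots,\mu_n$ are drawn independently from $\mathbb P_\Lambda=E_\#\mathbb P_{\mathcal S}$, and each is seen only through the empirical measure $\mu_i^{(m)}$ of a cloud of $m$ independent points. Their main result is the $\Gamma$-convergence of

$$
\mathcal E_{\varepsilon,m,n}(f)=\frac1{n^2\varepsilon^{d+p}}\sum_{i,j}\eta\Big(\frac{d_{\mathrm W^2}(\mu_i^{(m)},\mu_j^{(m)})}{\varepsilon}\Big)\big|f(\mu_i^{(m)})-f(\mu_j^{(m)})\big|^p
$$

to a limit which, in terms of $u=f\circ E$, reads

$$
\mathcal E_\infty(u)=\int_{\mathcal S}\int_{T_\theta\mathcal S}|\nabla u(\theta)\cdot v|^p\,\eta\big(\|B_\theta(v)\|_{L^2(E(\theta))}\big)\,\rho_{\mathcal S}^2(\theta)\,dv\,d\theta. \tag{1}
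$$

Here $\rho_{\mathcal S}$ is the density of $\mathbb P_{\mathcal S}$, and $B_\theta(v)$ is the velocity field of $E$ in the direction $v$. The result requires $m\to\infty$, with $\varepsilon\gg m^{-1/k}$ when $k\ge5$, because each cloud must approximate its own measure.

A method that pools information across clouds need not approximate any individual measure. Its only constraint is that the clouds are independent samples from

$$
Q_m=\int\mu^{\otimes m}\,d\mathbb P_\Lambda(\mu).
$$

We determine how much $Q_m$, and $n$ samples from it, reveal about $\mathcal E_\infty$ when both $E$ and $\mathbb P_{\mathcal S}$ are unknown.

### 1.1 Contributions

1. **Four points suffice generically.** For a residual set of parameterisations, $Q_4$ determines $\mathbb P_\Lambda$ among all distributions on Wasserstein space (Theorem 4.2).

2. **Three points do not.** Every submanifold in that set has a smooth embedded twin with exactly the same $Q_3$. The twin has a bottleneck along a prescribed hypersurface, which then becomes the decision boundary of the limiting classifier (Theorem 4.5 and Remark 4.6).

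3. **The optimal uniform rate.** No estimator of an eigenvalue of $\mathcal E_\infty$ improves on the rate $1/(m\min\{m,\log n\})$ (Theorem 4.8), and this rate is attained (Theorem 4.11). Even infinitely many clouds leave an ambiguity of order $m^{-2}$.

### 1.2 Related Works

**Consistency Results.** The submanifolds in [1] are modelled on those of [3], and the variational method comes from [4, 5]. Later work treats graph Laplacians built from divergences between exactly known measures [6], spectral stability on metric measure spaces [7], and noisy Euclidean point clouds [8]. Minimax rates for eigenpairs are known when points of the manifold are observed directly [9, 10]. These results do not address the information lost by seeing each measure through $m$ points.

**Identifiability Results.** A finite mixture of linearly independent measures is identified by groups of three, among mixtures with no more components [11, 12]. Vandermeulen and Scott [13] showed that groups of four remove the restriction on the number of components. Theorem 4.2 is a continuum version of their result.

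For continuous latent variables, Hu and Schennach [14] obtain identification from three measurements within a class of models assumed to satisfy completeness conditions. Such conditions are generic [15] but untestable in related settings [16]. Theorem 4.5 shows that with three points they cannot be replaced by the manifold hypothesis, even if the true model is complete and its dimension and topology are known.

**Estimation Results.** The scale $\max\{m^{-1},(m\log n)^{-1/2}\}$ was found for binomial mixtures in [17, 18]. There, as in [19], the family of components is known. Here it is an unknown curved submanifold of an infinite-dimensional space, and its Wasserstein metric must also be recovered. Our proofs use moment matching in the spirit of [17, 18], Hoeffding's decomposition, minimum distance estimation [20], and the classical corrector for laminates [21].

Section 2 fixes the setting and summarises the results. Section 3 collects preliminary facts, Section 4 contains the proofs, and Section 5 gives two examples.

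## 2 Assumptions and Main Results

The following assumptions are in force throughout.

**Assumption 1.** Spaces.

- **A.1** $\Omega\subset\mathbb R^k$ is a bounded connected open set with smooth boundary.
- **A.2** $\mathcal S$ is a compact connected smooth Riemannian manifold of dimension $d\ge1$, possibly with boundary. Its distance and volume are written $|\theta-\tau|$ and $d\theta$.

**Assumption 2.** Models. A *model* is a pair $\mathcal M=(E,\mathbb P_{\mathcal S})$ with these properties.

- **B.1** $E(\theta)=\mu_\theta$ has density $\rho_\theta$, where $\rho:(\theta,x)\mapsto\rho_\theta(x)$ is smooth and positive on $\mathcal S\times\overline\Omega$. The map $\theta\mapsto\rho_\theta\in L^2(\Omega)$ is an injective immersion.
- **B.2** $\mathbb P_{\mathcal S}$ has a smooth positive density $\rho_{\mathcal S}$.

**Assumption 3.** Kernel.

- **C.1** $p\in(1,\infty)$, and $\eta\ge0$ is continuous, non-increasing and compactly supported, with $\eta(0)>0$.

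Objects attached to a second model carry a prime. We write $\mu(\phi)=\int\phi\,d\mu$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The eigenvalues of (1) with $p=2$, relative to $L^2(\mathbb P_{\mathcal S})$, are $0=\lambda_0<\lambda_1\le\cdots$. Up to a factor of two, they are those of the Laplace–Beltrami operator of [1] with natural boundary conditions.

**Definition 2.1.** A model is *complete* if the functions $\theta\mapsto\mu_\theta(\phi)$, $\phi\in C(\overline\Omega)$, are dense in $C^1(\mathcal S)$.

**Definition 2.2.** The class $\mathfrak M_A$ consists of the models on $\mathcal S$ with

$$
\|\rho\|_{C^2(\mathcal S\times\overline\Omega)}\le A,\qquad \|\rho_{\mathcal S}\|_{C^1}\le A,\qquad \rho,\rho_{\mathcal S}\ge\frac1A,\qquad \|\rho_\theta-\rho_\tau\|_{L^2}\ge\frac{|\theta-\tau|}A .
$$

For $j\ge1$, $m\ge1$ and $n\ge3$, the minimax error is

$$
R_j(n,m)=\inf_{\hat\lambda}\sup_{\mathfrak M_A}\mathbb E|\hat\lambda-\lambda_j|,
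$$

where $\hat\lambda$ ranges over all measurable functions of the $n$ clouds.

Every model belongs to some $\mathfrak M_A$. As in [1], we control two derivatives of the parameterisation and one of $\rho_{\mathcal S}$. The main results are the following.

- **Four points.** Complete models are generic. If $\mathcal M$ is complete, then $\mathbb P_\Lambda$ is the only probability measure on $\mathcal P(\overline\Omega)$ with four-point law $Q_4$. See Theorem 4.2.

- **Three points.** For every complete model and every $\delta>0$, some model on the same $\mathcal S$ has $Q_3'=Q_3$ and $\lambda_1'\le\delta$. See Theorem 4.5.

- **Uniform rate.** Let $\mathcal S=\mathbb T^d$, fix $j\ge1$, and let $A$ be large. There is $K=K(d,k)$ such that
$$
R_j(n,m)\asymp\frac1{m\min\{m,\log n\}}\qquad\text{for } n\ge m^K .
$$
See Theorems 4.8 and 4.11.

**Remark 2.3.** The lower bound holds for all $n$, and also for certain parameter domains in $\mathbb R^d$. The upper bound holds for every $\mathcal S$ without boundary. We do not prove it with boundary or for $n<m^K$. Our estimators recover the limiting problem, not the individual measures $\mu_i$. They are not graph based, and we make no claim about their computational cost.

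## 3 Background

Constants $c,C>0$ may change from line to line. They never depend on $m$ or $n$.

### 3.1 The Limiting Energy

For a positive density $r$ on $\overline\Omega$, let $G_r$ be the inverse of the Neumann operator $-\operatorname{div}(r\nabla\cdot)$ on mean-zero functions in $L^2(\Omega)$. For densities bounded above and below, the Lax–Milgram lemma gives

$$
\|G_r\|\le C,\qquad\|G_r-G_{r'}\|\le C\|r-r'\|_\infty. \tag{2}
$$

As in [3], we use the gradient velocity fields $B_\theta(v)=\nabla G_{\rho_\theta}\partial_v\rho_\theta$. They define a metric $g_\theta(v,v)=\|B_\theta(v)\|^2_{L^2(\mu_\theta)}$ with components

$$
g_{\alpha\beta}=\langle\partial_\alpha\rho_\theta,G_{\rho_\theta}\partial_\beta\rho_\theta\rangle_{L^2(\Omega)}. \tag{3}
$$

Integrating in $v$ turns (1) into

$$
\mathcal E_\infty(u)=c_{\eta,p,d}\int_{\mathcal S}|du|_g^p\Big(\frac{d\mathbb P_{\mathcal S}}{d\mathrm{vol}_g}\Big)^2d\mathrm{vol}_g . \tag{4}
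$$

This expression is invariant under $C^1$ reparameterisation. Hence the energy, viewed as a functional on $\Lambda$, and its eigenvalues depend only on $\mathbb P_\Lambda$.

### 3.2 Linear Features

**Lemma 3.1.** For each $A$ there are $D\in\mathbb N$ and a smooth $\Phi:\overline\Omega\to\mathbb R^D$ with $|\Phi|\le1$ such that the following hold uniformly over $\mathfrak M_A$.

1. The map $z(\theta)=\mu_\theta(\Phi)$ satisfies $|z(\theta)-z(\tau)|\ge c|\theta-\tau|$.
2. The metric $g$ is Lipschitz and comparable to the reference metric, and each $\lambda_j$ is bounded.
3. $E$ is bi-Lipschitz for $d_{\mathrm W^2}$.

*Proof.* The quotients $(\rho_\theta-\rho_\tau)/|\theta-\tau|$ are bounded in $C^1(\overline\Omega)$, hence precompact in $L^2(\Omega)$, and their $L^2$ norms are at least $1/A$. For large $D$, their projections onto the first $D$ elements of a smooth orthonormal basis therefore have norm at least $1/(2A)$. Rescaling these elements gives $\Phi$.

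By (2) and (3), $g$ is bounded and Lipschitz. It is bounded below because $\partial_vz=\int\nabla\Phi\, B_\theta(v)\,d\mu_\theta$. The min–max principle then bounds $\lambda_j$. Finally, $c|z(\theta)-z(\tau)|\le d_{\mathrm W^2}(\mu_\theta,\mu_\tau)\le C|\theta-\tau|$, since $\Phi$ is Lipschitz and by the Benamou–Brenier inequality. $\square$

The fields $B_\theta(v)$ are smooth in $(\theta,x)$ and extend smoothly to $\mathbb R^k$. Thus, when $\mathcal S$ is the closure of a smooth domain in $\mathbb R^d$, every model satisfies Assumptions A, B and C of [1].

### 3.3 Two Statistical Tools

The first tool is Le Cam's two-point bound. If the laws of the data under two models differ by at most $1$ in $L^1$, then every estimator of $\lambda_j$ has expected error at least $|\lambda_j-\lambda_j'|/4$ under one of them.

The second is Yatracos's minimum distance estimate [20, Chapters 6 and 7]. Given densities $q_1,\dots,q_M$, with $M\ge2$, and $n$ independent samples from a density $q$, one can select $\hat q$ among them so that

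$$
\mathbb E\|\hat q-q\|_{L^1}\le3\min_l\|q_l-q\|_{L^1}+C\sqrt{\frac{\log M}n}. \tag{5}
$$

## 4 Proofs

We treat four and three points in Subsections 4.1 and 4.2, and the uniform rate in Subsections 4.3 and 4.4.

### 4.1 Four Points

We first check that completeness is generic.

**Lemma 4.1.** In the $C^\infty$ topology, complete parameterisations form a dense $G_\delta$ subset of those satisfying B.1.

*Proof.* The parameterisations form an open subset of a closed affine subspace of $C^\infty(\mathcal S\times\overline\Omega)$, hence a Baire space. Fix $u\in C^\infty(\mathcal S)$ and $l\in\mathbb N$. The set of $E$ with $\|\mu_\cdot(\phi)-u\|_{C^1}<1/l$ for some $\phi$ is open.

This set is also dense. Finite sums of products are dense in $C^\infty(\mathcal S\times\overline\Omega)$, so we may start from a family whose densities span a finite-dimensional space $V$. Choose a smooth mean-zero $\psi\notin V$, and a smooth $\phi$ orthogonal to $V$ with $\int\phi\psi=1$. For small $t\neq0$, the family $\rho_\theta+tu(\theta)\psi$ satisfies B.1 and integrates $\phi/t$ to $u(\theta)$.

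Now intersect over all $l$ and over a countable set of $u$ that is dense in $C^1$. $\square$

**Theorem 4.2 (Four points suffice).** Let $\mathcal M$ be complete.

1. If a probability measure $\mathbb P'$ on $\mathcal P(\overline\Omega)$ satisfies $\int\mu^{\otimes4}d\mathbb P'=Q_4$, then $\mathbb P'=\mathbb P_\Lambda$.
2. If $\mathcal M\in\mathfrak M_A$, then every $\lambda_j$ can be estimated from $n$ clouds of four points with almost sure convergence. The estimator does not depend on the choice of $\mathcal M\in\mathfrak M_A$.

*Proof.* (1) Write $\mathbb P=\mathbb P_\Lambda$ and $\ell_\phi(\mu)=\mu(\phi)$. Products of at most four functions $\ell_\phi$ have the same integrals under $\mathbb P$ and $\mathbb P'$. By completeness, $\ell_\phi\mapsto\ell_\phi$ therefore extends to an isometry $U:L^2(\mathbb P)\to L^2(\mathbb P')$.

Let $F=\ell_\phi\ell_\psi$. The identity $\langle UH,F\rangle_{\mathbb P'}=\langle H,F\rangle_{\mathbb P}$ holds for $H=\ell_\chi$, and hence for all $H\in L^2(\mathbb P)$. Taking $H=F$ gives

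$$
\|UF-F\|_{L^2(\mathbb P')}^2=\|F\|_{L^2(\mathbb P')}^2-\|F\|^2_{L^2(\mathbb P)}. \tag{6}
$$

The right side vanishes. So $U(\ell_\phi H)=\ell_\phi\,UH$ for $H=\ell_\psi$, and then for all $H$ because $\ell_\phi$ is bounded.

By induction, $U$ maps each finite product of functions $\ell_\phi$ to the same product. Since $U1=1$, all these products have equal integrals under $\mathbb P$ and $\mathbb P'$. The Stone–Weierstrass theorem on the compact space $\mathcal P(\overline\Omega)$ gives $\mathbb P'=\mathbb P$.

(2) From a countable dense subset of $\mathfrak M_A$, choose a model whose four-point law minimises, up to $1/n$, the bounded Lipschitz distance to the empirical law of the clouds. Almost surely, the chosen laws converge to $Q_4$.

By Arzelà–Ascoli, every subsequence has a further subsequence along which the chosen $\rho$ converge in $C^1$ and the chosen $\rho_{\mathcal S}$ converge uniformly. The limit is a $C^1$ embedding with four-point law $Q_4$. By part (1), it is a reparameterisation of $\mathcal M$. The coefficients in (4) converge uniformly, so the eigenvalues converge by the min–max principle. $\square$

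**Remark 4.3.** Identity (6) uses only $Q_3'=Q_3$. If both models are complete, exchanging their roles shows that its right side is zero. Thus three points distinguish complete models from each other, in line with [14], and the twins constructed next are necessarily incomplete.

### 4.2 Three Points

We will replace three short pieces of $\Lambda$ by twelve pieces made of their affine combinations. The new pieces must preserve third moments and join into a single embedded manifold. Both requirements reduce to finding a path of cubature rules in a plane.

Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and let $\Pi=\{x_0+x_1+x_2=1\}$. A *rule* is a list $X=(q_l,w_l)_{l=1}^{12}$ of distinct nodes $q_l\in\Pi$ and weights $w_l\ge0$ such that

$$
\sum_{l=1}^{12}w_l\,q_l^{\otimes3}=e_0^{\otimes3}+e_1^{\otimes3}+e_2^{\otimes3}. \tag{7}
$$

A rule is *positive* if all its weights are positive. Put

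$$
L_{ij}(s)=\tfrac{1-s}2e_i+\tfrac{1+s}2e_j,\qquad \gamma_a=a^{-2}(\delta_{-a}+\delta_a)+2(1-a^{-2})\delta_0 .
$$

The measure $\gamma_a$ has the same moments up to order three as $\delta_{-1}+\delta_1$. Write $\frac15\sum_{a=2}^6\gamma_a=\sum_{l=1}^{11}v_l\delta_{s_l}$. Then the following are positive rules:

$$
\begin{aligned}
X^{\rm in}&=\big((e_0,1),\,(L_{12}(s_1),v_1),\dots,(L_{12}(s_{11}),v_{11})\big),\\
X^{\rm out}&=\big((L_{01}(s_1),v_1),\dots,(L_{01}(s_{11}),v_{11}),\,(e_2,1)\big).
\end{aligned}
$$

**Lemma 4.4.** There are $R<\infty$, a rule $X_*$ with a vanishing weight $w_{l_*}$, and a sequence of smooth paths $X^\nu:[0,1]\to\{\text{positive rules}\}$ such that:

1. $X^\nu=X^{\rm in}$ near $0$ and $X^\nu=X^{\rm out}$ near $1$;
2. $X^\nu$ is constant on $[1/3,2/3]$, and its value there tends to $X_*$ as $\nu\to\infty$;
3. all nodes of all the paths have $\ell^1$ norm at most $R$.

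*Proof.* **Step 1: regular rules.** Call a rule *regular* if the only cubic form on $\mathbb R^3$ whose gradient vanishes at every node of positive weight is zero.

When $w>0$, a cubic form annihilates the range of the derivative of $(q,w)\mapsto wq^{\otimes3}$ exactly when its gradient vanishes at $q$. So at a regular rule, the left side of (7) is a submersion into the symmetric tensors, using only the variables $(q_l,w_l)$ with $w_l>0$.

By the implicit function theorem, the set $\mathcal Z$ of regular rules is locally of the form $\mathbb R^a\times[0,\infty)^b$, with the vanishing weights as the last $b$ coordinates. It is therefore a manifold with corners whose interior consists of its positive rules. In particular, the positive rules in one component of $\mathcal Z$ form a connected smooth manifold.

**Step 2: three basic rules.** Consider the four-point measures

$$
\Gamma_0=\delta_{e_0}+(L_{12})_\#\gamma_2,\qquad \Gamma_1=\delta_{e_1}+(L_{02})_\#\gamma_2,\qquad \Gamma_2=\delta_{e_2}+(L_{01})_\#\gamma_2 .
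$$

Each has the third moment (7), and their supports are disjoint. We claim that a rule is regular whenever it gives positive weight to all four points of one $\Gamma_i$.

By symmetry take $i=0$. Write a cubic form as $c_0x_0^3+c_1x_0^2+c_2x_0+c_3$, where $c_r$ is a form of degree $r$ in $(x_1,x_2)$. If its gradient vanishes at $e_0$, then $c_0=c_1=0$. If it also vanishes at the other three nodes, then the binary quadratic forms $c_2$, $\partial_1c_3$ and $\partial_2c_3$ vanish at three pairwise non-proportional vectors. They are therefore zero, which proves the claim.

**Step 3: a path in $\mathcal Z$.** By interpolating weights linearly, we join $X^{\rm in}$ to a rule that represents $\Gamma_0$ on a set $I_0$ of four indices and has eight zero weights. Likewise we join $X^{\rm out}$ to a rule $Y$ that represents $\Gamma_2$ on a set $I_2$. Choose a set $I_1$ of four indices outside $I_0\cup I_2$.

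Nodes of weight zero can be moved to any distinct unoccupied positions without collisions, since configuration spaces of a punctured plane are connected. Starting from the rule representing $\Gamma_0$, proceed as follows.

- Move the weightless nodes so that those indexed by $I_1$ occupy the support of $\Gamma_1$. Interpolate the weights from $\Gamma_0$ to $\Gamma_1$.
- Move the weightless nodes so that those indexed by $I_2$ take their positions in $Y$. Interpolate the weights from $\Gamma_1$ to $\Gamma_2$.
- Move the remaining nodes to their positions in $Y$.

By Step 2, every rule along the way is regular. Hence $X^{\rm in}$, $X^{\rm out}$ and $X_*:=Y$ lie in one component of $\mathcal Z$.

**Step 4: positive paths.** Take a bounded coordinate neighbourhood of $X_*$ whose positive rules form a connected set $O$. By Step 1, we can fix a path of positive rules from $X^{\rm in}$ to $X^{\rm out}$ that meets $O$. Insert into it an excursion within $O$ to a point at distance at most $1/\nu$ from $X_*$. Reparameterising so that the path pauses at its corners and endpoints gives $X^\nu$. $\square$

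**Theorem 4.5 (Three points do not suffice).** Let $\mathcal M$ be complete. Let $\Sigma$ be a closed smooth hypersurface in the interior of $\mathcal S$, and suppose that $\mathcal S\setminus\Sigma$ is the disjoint union of two nonempty open sets $U_0,U_1$, each with boundary $\Sigma$. For every neighbourhood $\mathcal N$ of $\Sigma$ and every $\delta>0$, there is a model $\mathcal M'$ on $\mathcal S$ such that:

1. $\mathcal M'$ coincides with $\mathcal M$ outside $\mathcal N$, and $Q_3'=Q_3$;
2. some smooth $u$, equal to $i$ on $U_i\setminus\mathcal N$ for $i=0,1$, has $\mathcal E'_\infty(u)\le\delta$;
3. $\lambda_1'\le\delta$.

A small sphere is always an admissible choice of $\Sigma$.

*Proof.* **Step 1: a thin collar.** Take tubular coordinates $(y,t)$ around $\Sigma$, with $U_0$ on the side $t<0$. Replace $t$ by a large multiple of the integral of the density of $\mathbb P_{\mathcal S}$ along the fibre from $0$ to $t$. We obtain a collar $\mathcal C=\Sigma\times(-1,4)\subset\mathcal N$ on which $\mathbb P_{\mathcal S}=\sigma(dy)\,dt$ for a smooth positive measure $\sigma$.

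Choose the multiple so large that both sets $U_i\setminus\mathcal C$ have positive measure and

$$
R\,\|\rho_{(y,t)}-\rho_{(y,t')}\|_\infty<\min\rho\qquad\text{for all }(y,t),(y,t')\in\mathcal C. \tag{8}
$$

The collar is now fixed, independently of $\nu$.

**Step 2: the twin.** Let $X^\nu(t)=(q_l(t),w_l(t))_l$ be a path from Lemma 4.4. Cut out $\Sigma\times[0,3]$ and insert $\Sigma\times[0,12]$. The resulting manifold is diffeomorphic to $\mathcal S$ by a map that is the identity outside $\mathcal C$. For $s=l-1+t$, with $1\le l\le12$ and $t\in[0,1]$, set

$$
E'(y,s)=\sum_{i=0}^2q_{l,i}(t)\,E(y,t+i),\qquad \mathbb P'_{\mathcal S}=w_l(t)\,\sigma(dy)\,ds .
$$

Since $q_l\in\Pi$, the measure $E'(y,s)$ has mass one. By (8), its density is positive.

Near $s=l$, for $1\le l\le11$, the formulas from both sides equal

$$
\tfrac{1-s_l}2E(y,s-l+1)+\tfrac{1+s_l}2E(y,s-l+2),
$$

with weight $v_l$. Near $s=0$ and $s=12$ they equal $E(y,s)$ and $E(y,s-9)$ respectively, with weight one. So $E'$ and $\rho'_{\mathcal S}$ are smooth.

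By (7), for every $(y,t)$,

$$
\sum_{l=1}^{12}w_l(t)\,E'(y,l-1+t)^{\otimes3}=\sum_{i=0}^2E(y,t+i)^{\otimes3}.
$$

Integration gives $Q_3'=Q_3$. In particular, $\mathbb P'_{\mathcal S}$ has mass one.

**Step 3: the twin is embedded.** Each value of $E'$ has the form $\int E\,d\omega$ for a finitely supported signed measure $\omega$ on $\mathcal S$. By completeness, the value determines $\omega$.

Outside $\Sigma\times[0,12)$, the measure $\omega$ is a Dirac mass outside $\Sigma\times[0,3)$. At $(y,l-1+t)$ with $t\in[0,1)$, it is $\sum_iq_{l,i}(t)\delta_{(y,t+i)}$. This nonzero measure determines $y$, $t$ and $q_l(t)$. It also determines $l$, because the nodes are distinct. So $E'$ is injective.

By completeness again, a vector in the kernel of $dE'$ at $(y,l-1+t)$ annihilates the function

$$
(y,t)\mapsto\sum_iq_{l,i}(t)F(y,t+i)
$$

for every $F\in C^1(\mathcal S)$. Choose $i$ with $q_{l,i}(t)\ne0$. Let $F$ be supported near $(y,t+i)$, vanish at that point, and have an arbitrary differential there. This shows that the vector is zero. Hence $\mathcal M'$ is a model.

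**Step 4: the bottleneck.** Let $u$ increase smoothly from $0$ to $1$ as $s$ crosses $l_*-1+[1/3,2/3]$, and be locally constant elsewhere. On this band, $E'$ converges smoothly as $\nu\to\infty$. The limit is an immersion by the argument of Step 3, so the metrics $g'$ stay uniformly nondegenerate there. The density $w_{l_*}$ tends to zero.

By (4), $\mathcal E'_\infty(u)\to0$, both for the given $p$ and for $p=2$. The variance of $u$ is at least $\mathbb P_{\mathcal S}(U_0\setminus\mathcal C)\,\mathbb P_{\mathcal S}(U_1\setminus\mathcal C)$, so $\lambda_1'\to0$. $\square$

**Remark 4.6.** Suppose that $\mathcal N$ is tubular, that each $U_i\setminus\mathcal N$ is connected, and that the label $i$ is imposed on a ball in it. The constrained minimiser of $\mathcal E_\infty'$ then has energy at most $\delta$. By the Poincaré inequality, it lies within $C\delta^{1/p}$ of $\mathbf 1_{U_1}$ in $L^p(\mathcal S\setminus\mathcal N)$. Every such decision boundary is therefore compatible with the law of three-point clouds.

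### 4.3 A Lower Bound for Every Cloud Size

From now on $p=2$ and $j\ge1$ is fixed. In this subsection $\mathcal S=\mathbb T\times\mathcal S_0$, where $\mathcal S_0$ is a compact connected manifold, possibly with boundary, or a point. This includes $\mathbb T^d$. For $d\ge2$ it also includes $\mathbb T\times\overline B{}^{d-1}$, which is diffeomorphic to the closure of a smooth domain in $\mathbb R^d$, as required in [1].

**Lemma 4.7.** There are $A_0$ and $N_0$ such that, for each integer $N\ge N_0$, two models in $\mathfrak M_{A_0}$ satisfy

$$
|\lambda_j-\lambda_j'|\ge cN^{-2},\qquad Q_m=Q_m'\ \text{ for }m<N,\qquad \|Q_m-Q_m'\|_{L^1}\le e^{-cN^2/m}\ \text{ for }m\ge N .
$$

*Proof.* **Step 1: the models.** Embed $\mathcal S_0$ in a Euclidean space by a map $\iota$. Scale $\iota$ so that all nonzero Neumann eigenvalues of the induced metric exceed $j^2$. Let $g_0$ be the product of $dt^2$ with this metric, and let $\mathbb P_{\mathcal S}$ be its normalised volume. The eigenfunctions of $g_0$ with indices $0,\dots,j$ then depend only on $t$.

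Choose smooth mean-zero functions $\phi_l$ that are orthonormal for $\langle\cdot,G_{1/|\Omega|}\cdot\rangle$. For small $\epsilon>0$, set

$$
\rho_{(t,y)}=|\Omega|^{-1}+\epsilon\Big(\phi_1\cos t+\phi_2\sin t+\sum_l\iota_l(y)\phi_{l+2}\Big).
$$

The second model has the same $E$, and $\mathbb P_{\mathcal S}'=(1+e)\mathbb P_{\mathcal S}$ with $e=N^{-1}\cos Nt$. For fixed $\epsilon$, both models lie in a class $\mathfrak M_{A_0}$ that does not depend on $N\ge2$.

**Step 2: the eigenvalues.** By (2) and (3), $\epsilon^{-2}g\to g_0$ uniformly as $\epsilon\to0$. So, up to a constant factor,

$$
\mathcal E_\infty(u)=\int a(du,du)\,d\mathbb P_{\mathcal S},\qquad\mathcal E'_\infty(u)=\int(1+e)^2a(du,du)\,d\mathbb P_{\mathcal S},
$$

where $a$ is smooth and $a\to g_0^{-1}$ uniformly. Let $V$ be the span of the first $j+1$ eigenfunctions of $\mathcal E_\infty$. For $u\in V$ put

$$
\alpha=a(du,du),\qquad b=\frac{a(du,dt)}{a(dt,dt)},\qquad\beta=b^2a(dt,dt).
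$$

As $\epsilon\to0$, these eigenfunctions converge along subsequences to eigenfunctions of $g_0$ with the same indices. The convergence is strong in $H^1$ because their energies converge. The limits depend only on $t$, and for such functions $\alpha=\beta$ when $a=g_0^{-1}$. We can therefore fix $\epsilon$ so that

$$
\int\beta\,d\mathbb P_{\mathcal S}\ge\frac12\int\alpha\,d\mathbb P_{\mathcal S}\qquad\text{for all }u\in V.
$$

Set $u_N=u-2N^{-2}b\sin Nt$, so that $du_N=du-2eb\,dt-2N^{-2}\sin Nt\,db$. A fixed smooth function integrates against $\cos Nt$, $\sin Nt$ or $\cos2Nt$ to $O(N^{-3})$. Uniformly over $u\in V$ of unit norm, we obtain

$$
\begin{aligned}
\mathcal E_\infty'(u_N)&=\int(1+e)^2(\alpha-4e\beta+4e^2\beta)\,d\mathbb P_{\mathcal S}+O(N^{-3})\\
&=\mathcal E_\infty(u)+\frac1{2N^2}\int(\alpha-4\beta)\,d\mathbb P_{\mathcal S}+O(N^{-3})\\
&\le\Big(1-\frac1{2N^2}\Big)\mathcal E_\infty(u)+O(N^{-3}).
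\end{aligned}
$$

Similarly, $\int u_N^2\,d\mathbb P_{\mathcal S}'=1+O(N^{-3})$. The min–max principle gives $\lambda_j'\le\lambda_j-cN^{-2}$ for large $N$.

**Step 3: the laws.** We have

$$
Q_m'-Q_m=N^{-1}\operatorname{Re}\int \exp(iNt)\,\rho_{(t,y)}^{\otimes m}\,d\mathbb P_{\mathcal S}.
$$

The tensor power is a trigonometric polynomial of degree at most $m$ in $t$. The integral therefore vanishes if $m<N$.

If $m\ge N$, shift the contour from $t$ to $t+is$, with $0<s\le1$. Provided $\epsilon$ was chosen small, the real part of $\rho_{(t+is,y)}$ is bounded below and has integral one, while its imaginary part is $O(s)$. Hence $\|\rho_{(t+is,y)}\|_{L^1}\le1+C_1s^2$ for some $C_1\ge1$, and

$$
\|Q_m'-Q_m\|_{L^1}\le\exp(-Ns+C_1ms^2).
$$

Take $s=N/(2C_1m)$. $\square$

**Theorem 4.8 (Lower bound).** Let $\mathcal S=\mathbb T\times\mathcal S_0$ and $A\ge A_0$. For all $m\ge1$ and $n\ge3$,

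$$
R_j(n,m)\ge\frac c{m\min\{m,\log n\}}.
$$

Moreover, for every $m$ there are two models in $\mathfrak M_A$ with $Q_m=Q_m'$ and $|\lambda_j-\lambda_j'|\ge cm^{-2}$.

*Proof.* Apply Lemma 4.7 with $N=\lceil C_2\sqrt{m\min\{m,\log n\}}\,\rceil$, where $C_2$ is large. If $N>m$, then $Q_m=Q_m'$. Otherwise $\log n<m$ and $\|Q_m-Q_m'\|_{L^1}\le1/n$. In both cases the laws of $n$ clouds differ by at most $1$ in $L^1$, and Le Cam's bound applies. For the last assertion take $N=\max\{N_0,m+1\}$. $\square$

By Lemma 4.1 and continuity, the minimax lower bound persists when the supremum is restricted to complete models, for $A>A_0$. The convergence in Theorem 4.2 is therefore not uniform.

### 4.4 The Matching Upper Bound

Let $\Phi$ be as in Lemma 3.1. For two models, define

$$
\Delta(\xi)=\sup_{\|\psi\|_\infty\le1}\Big|\int e^{i\xi\cdot\mu(\Phi)}\mu(\psi)^2\,d(\mathbb P_\Lambda-\mathbb P'_{\Lambda})(\mu)\Big|,\qquad\xi\in\mathbb R^D,
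$$

where $\psi$ is real and measurable. We first show that $Q_m$ controls $\Delta$, and then that $\Delta$ controls the eigenvalues.

**Lemma 4.9.** Let $L=m-2\ge1$ and $|\xi|\le L/8$. Then

$$
\Delta(\xi)\le2e^{-L}+3e^{6|\xi|^2/L}\,\|Q_m-Q_m'\|_{L^1}^{1/2}.
$$

*Proof.* Let $P(y)=\sum_{l=0}^L(iy)^l/l!$, and let $y$ be real with $|y|\le L/8$. Taylor's theorem gives $|P(y)-e^{iy}|\le e^{-L}$, and $|P^{(r)}(y)|\le2$ for $r\le L/2$. For $r>L/2$ we have $|P^{(r)}(y)|\le e^{L/8}\le2^r$. Thus $|P^{(r)}(y)|\le2^{r+1}$ for every $r$.

Let $\widehat P$ be the symmetric polynomial in $L$ variables that is affine in each variable and satisfies $\widehat P(y,\dots,y)=P(y)$. Take $x_1,\dots,x_m$ independently from $\mu$, and put $Y_l=\xi\cdot\Phi(x_l)$ and $y=\xi\cdot\mu(\Phi)$. Then

$$
\widehat P(Y_1,\dots,Y_L)=\sum_{r=0}^L\frac{P^{(r)}(y)}{r!}\binom Lr^{-1}\sum_{|I|=r}\prod_{l\in I}(Y_l-y).
$$

The products are orthogonal, and $r!\binom Lr\ge(L/e)^r$. Hence $\mathbb E\widehat P=P(y)$ and

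$$
\mathbb E|\widehat P|^2\le\sum_r\frac{4^{r+1}|\xi|^{2r}}{r!\,(L/e)^r}\le4e^{4e|\xi|^2/L}.
$$

The statistic $T=\widehat P(Y_1,\dots,Y_L)\psi(x_{m-1})\psi(x_m)$ does not depend on $\mu$, and its mean is $P(y)\mu(\psi)^2$. By Cauchy–Schwarz,

$$
\Big|\int T\,d(Q_m-Q_m')\Big|^2\le\|Q_m-Q_m'\|_{L^1}\int|T|^2\,d(Q_m+Q_m').
$$

Combining these estimates proves the lemma. $\square$

The next proposition is the main step. Agreement at frequencies up to $1/h$ determines the coefficients of the energy only to order $h$ pointwise, but their errors cancel to order $h^2$ on integration.

**Proposition 4.10.** Suppose that $\partial\mathcal S=\emptyset$, and let $K_0=d+4k+4$. If $h\in(0,1]$ and two models in $\mathfrak M_A$ satisfy $\Delta(\xi)\le h^{K_0}$ for all $|\xi|\le1/h$, then $|\lambda_j-\lambda_j'|\le Ch^2$.

*Proof.* Otherwise there is a sequence of such pairs with $|\lambda_j-\lambda_j'|/h^2\to\infty$. The eigenvalues are bounded, so $h\to0$. We will bound the ratio along a subsequence. We suppress its index, and all constants are uniform along it.

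**Step 1: common coordinates.** We may assume that the feature maps $z,z'$ converge in $C^1$ to embeddings $z_*,z_*'$, and that $\rho_{\mathcal S},\rho'_{\mathcal S}$ converge uniformly. The two limiting feature laws have the same Fourier transform, so $z_*$ and $z_*'$ have the same image.

Extend $z_*^{-1}$ to a $C^1$ map from a neighbourhood of this image into $\mathcal S$, and approximate it in $C^1$ by a fixed smooth map $\pi$. If the approximation is close enough, then $\pi\circ z_*$ is a diffeomorphism, and hence so is $\pi\circ z_*'$. Eventually $\pi\circ z$ and $\pi\circ z'$ are diffeomorphisms that are bounded in $C^2$ together with their inverses.

Reparameterise the two models by these diffeomorphisms. This preserves $\Delta$ and the eigenvalues, enlarges $A$ by a bounded amount, and gives

$$
\pi\circ z=\pi\circ z'=\mathrm{Id}.
$$

Since $\pi$ and $z'$ are Lipschitz, it follows that

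$$
|z'(\theta)-z(\tau)|\ge c\big(|\theta-\tau|+|z'(\tau)-z(\tau)|\big). \tag{9}
$$

**Step 2: localisation.** Fix a strictly positive radial Schwartz function $\kappa$ on $\mathbb R^D$ whose Fourier transform is supported in the unit ball. For example, take $|\check\chi|^2*|\check\chi|^2$ for a radial bump $\chi$ supported in $B(0,1/2)$. Normalise $\kappa$ to have integral one over $d$-dimensional subspaces. Put

$$
J(\theta,\tau)=h^{-d}\kappa\Big(\frac{z(\theta)-z(\tau)}h\Big),\qquad J'(\theta,\tau)=h^{-d}\kappa\Big(\frac{z'(\theta)-z(\tau)}h\Big).
$$

Both kernels are bounded by a constant times $\omega(\theta,\tau)=h^{-d}(1+|\theta-\tau|/h)^{-d-5}$. By Fourier inversion and the hypothesis, every $\psi$ with $\|\psi\|_\infty\le Ch^{-2k}$ satisfies, for every $\tau$,

$$
\Big|\int J(\theta,\tau)\mu_\theta(\psi)^2\rho_{\mathcal S}\,d\theta-\int J'(\theta,\tau)\mu_\theta'(\psi)^2\rho'_{\mathcal S}\,d\theta\Big|\le Ch^4. \tag{10}
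$$

Take $\psi=1$. The first integral is at least $c$. By (9), the second is at most $C(1+|z'(\tau)-z(\tau)|/h)^{-1}$. Hence $\|z-z'\|_\infty\le Ch$. In particular, $J'(\theta,\tau)\ge ch^{-d}$ when $|\theta-\tau|\le h$.

**Step 3: the submanifolds.** Fix $x\in\overline\Omega$, and let $\psi$ be the indicator of $B(x,h^2)\cap\Omega$ divided by its volume. The functions $w(\theta)=\mu_\theta(\psi)$ and $w'(\theta)=\mu_\theta'(\psi)$ are bounded in $C^2$.

Multiplying $w\circ\pi$ by a fixed cutoff gives a function $W$, bounded in $C^2(\mathbb R^D)$, with $W\circ z=W\circ z'=w$. Let $\ell$ be its affine Taylor polynomial at $z(\tau)$, and apply (10) to $\psi-\ell\circ\Phi$.

Since $|w(\theta)-\ell(z(\theta))|\le C|\theta-\tau|^2$, the first integral is $O(h^4)$, and hence so is the second. For $|\theta-\tau|\le h$, Step 2 also gives $|w(\theta)-\ell(z'(\theta))|\le Ch^2$. Therefore

$$
h^{-d}\int_{B(\tau,h)}(w'-w)^2\,d\theta\le Ch^4 .
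$$

On this ball, $w'-w$ is within $O(h^2)$ of an affine function of the coordinates. All norms on affine functions are equivalent, so after rescaling we get $|w'(\tau)-w(\tau)|\le Ch^2$.

The densities are Lipschitz in $x$. Thus $\zeta_\theta=\rho'_\theta-\rho_\theta$ satisfies the first of the bounds

$$
\|\zeta\|_\infty\le Ch^2,\qquad\|\nabla_\theta\zeta\|_\infty\le Ch,\qquad\|z-z'\|_\infty\le Ch^2. \tag{11}
$$

The second follows by interpolation with the $C^2$ bound, and the third by integration against $\Phi$.

**Step 4: the sampling densities.** Call a function $H$ *negligible* if

$$
\|H\|_\infty\le Ch\qquad\text{and}\qquad\Big|\int HF\,d\theta\Big|\le Ch^2\|F\|_{W^{1,1}}\quad\text{for all }F\in W^{1,1}(\mathcal S).
$$

We claim that $\rho_{\mathcal S}-\rho'_{\mathcal S}$ is negligible.

By (11), $|J-J'|\le Ch\,\omega$. So (10) with $\psi=1$ gives $\int J(\theta,\tau)(\rho_{\mathcal S}-\rho_{\mathcal S}')\,d\theta=O(h)$. The densities are Lipschitz and $\int J\,d\theta\ge c$, which yields $\|\rho_{\mathcal S}-\rho_{\mathcal S}'\|_\infty\le Ch$.

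Let $\nu$ be the volume measure induced on $\mathcal S$ by $z$. It has a Lipschitz density, and $z$ is bounded in $C^2$. Linearising $z$ at $\theta$ therefore shows that, for any fixed Schwartz function $\varphi$,

$$
h^{-d}\int\varphi\Big(\frac{z(\theta)-z(\tau)}h\Big)d\nu(\tau)=\int_{dz(T_\theta\mathcal S)}\varphi+O(h).
$$

With $\varphi=\kappa$ this gives $\int J\,d\nu(\tau)=1+O(h)$. Next, (11) gives

$$
J'-J=\frac{z'(\theta)-z(\theta)}h\cdot h^{-d}\nabla\kappa\Big(\frac{z(\theta)-z(\tau)}h\Big)+O(h^2\omega).
$$

Since $\nabla\kappa$ is odd, its integral over a subspace is zero. Hence $\int(J'-J)\,d\nu(\tau)=O(h^2)$.

Define $F_h(\theta)=\int J(\theta,\tau)F(\tau)\,d\nu(\tau)$, and define $F_h'$ in the same way from $J'$. The translation estimate for Sobolev functions gives

$$
\iint\omega(\theta,\tau)|F(\theta)-F(\tau)|\,d\theta\,d\tau\le Ch\|F\|_{W^{1,1}}.
$$

Together with the bounds on $J$ and $J'-J$, this yields

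$$
\|F-F_h\|_{L^1}\le Ch\|F\|_{W^{1,1}},\qquad\|F_h'-F_h\|_{L^1}\le Ch^2\|F\|_{W^{1,1}}.
$$

Now write

$$
\int F(\rho_{\mathcal S}-\rho_{\mathcal S}')=\int(F-F_h)(\rho_{\mathcal S}-\rho_{\mathcal S}')+\int(F_h'-F_h)\rho_{\mathcal S}'+\int(F_h\rho_{\mathcal S}-F_h'\rho_{\mathcal S}').
$$

The first two terms are $O(h^2\|F\|_{W^{1,1}})$. The last is $O(h^4\|F\|_{L^1})$ by (10). This proves the claim.

**Step 5: the energy.** We work in finitely many charts with a partition of unity. Negligible functions are closed under addition and under multiplication by bounded Lipschitz functions. They include every function of size $O(h^2)$.

Put $\psi_\alpha=G_{\rho_\theta}\partial_\alpha\rho_\theta$. By (2), this is Lipschitz in $\theta$ with values in $L^2(\Omega)$. From (2), (3) and (11),

$$
\begin{aligned}
g'_{\alpha\beta}-g_{\alpha\beta}&=\langle\partial_\alpha\zeta,\psi_\beta\rangle+\langle\partial_\beta\zeta,\psi_\alpha\rangle+O(h^2)\\
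&=\partial_\alpha\langle\zeta,\psi_\beta\rangle+\partial_\beta\langle\zeta,\psi_\alpha\rangle+O(h^2).
\end{aligned}
$$

The first line is $O(h)$. Since $\langle\zeta,\psi_\alpha\rangle=O(h^2)$, integration by parts in the second shows that $g'-g$ is negligible.

By (4), $\mathcal E_\infty(u)=\int a(du,du)\,d\theta$, where $a$ is a smooth function of $(\theta,g,\rho_{\mathcal S})$. By Taylor's theorem, $a'-a$ is a combination of $g'-g$ and $\rho_{\mathcal S}'-\rho_{\mathcal S}$ with Lipschitz coefficients, plus $O(h^2)$. It is therefore negligible.

**Step 6: the eigenvalues.** Let $u$ have unit norm in the span of the first $j+1$ eigenfunctions of $\mathcal E_\infty$. Since $a$ is uniformly elliptic and Lipschitz, the interior $H^2$ estimate [22, Theorem 8.8] gives $\|u\|_{H^2}\le C$. So $u^2$ and $du\otimes du$ are bounded in $W^{1,1}$. Steps 4 and 5 then give

$$
\mathcal E_\infty'(u)=\mathcal E_\infty(u)+O(h^2),\qquad\int u^2\,d\mathbb P_{\mathcal S}'=1+O(h^2).
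$$

By the min–max principle, $\lambda_j'\le\lambda_j+Ch^2$. The eigenfunctions of $\mathcal E_\infty'$ give the reverse inequality. This is the required contradiction. $\square$

**Theorem 4.11 (Upper bound).** Suppose that $\partial\mathcal S=\emptyset$. There is $K=K(d,k)$ such that, for $n\ge\max\{3,m^K\}$,

$$
R_j(n,m)\le\frac C{m\min\{m,\log n\}} .
$$

*Proof.* The eigenvalues are bounded on $\mathfrak M_A$, so we may assume that $m$ is large. Put $\gamma=1/(4(d+k))$ and $K=8(K_0+1)/\gamma$. Any two models satisfy

$$
\|Q_m-Q_m'\|_{L^1}\le C\big(m\|\rho-\rho'\|_\infty+\|\rho_{\mathcal S}-\rho'_{\mathcal S}\|_\infty\big).
$$

A bounded set of Lipschitz functions in $d+k$ variables has sup-norm entropy $O(s^{-(d+k)})$ at scale $s$. Hence the laws $Q_m$ of models in $\mathfrak M_A$ contain an $n^{-\gamma}$-net whose size $M$ satisfies

$$
\log M\le C(mn^\gamma)^{d+k}\le C\sqrt n.
$$

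By (5), we can select a model $\mathcal M'\in\mathfrak M_A$ from the data with $\mathbb E\|Q_m'-Q_m\|_{L^1}\le Cn^{-\gamma}$. We estimate $\lambda_j$ by $\lambda_j'$.

Outside an event of probability $Cn^{-\gamma/2}\le Cm^{-2}$, we have $\|Q_m'-Q_m\|_{L^1}\le n^{-\gamma/2}$. Define $h$ by

$$
h^{-2}=\frac\gamma{256}\,m\min\{m,\log n\}.
$$

With $L=m-2\ge m/2$, we have $1/h\le L/8$ and $6h^{-2}/L\le\frac\gamma8\log n$. For $|\xi|\le1/h$, Lemma 4.9 therefore gives

$$
\Delta(\xi)\le2e^{-L}+3n^{-\gamma/8}\le m^{-K_0}\le h^{K_0}.
$$

By Proposition 4.10, $|\lambda_j'-\lambda_j|\le Ch^2$. The exceptional event adds at most $Cm^{-2}\le Ch^2$ to the expected error. $\square$

## 5 Examples

### 5.1 Example 1: Gaussian Clouds

The first experiment of [1] uses Gaussians with varying mean. To fit Assumption A.1, restrict them to $\Omega$:

$$
\rho_\theta(x)=Z(\theta)^{-1}e^{\theta\cdot x-|x|^2/2},\qquad\theta\in\mathcal S,
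$$

where $\mathcal S$ is a compact connected submanifold of $\mathbb R^k$, possibly with boundary.

Let $\chi\ge0$ be a nonzero bump function in $\Omega$. For $\phi=e^{|x|^2/2}\partial^\alpha\chi$, integration by parts gives $\mu_\theta(\phi)=(-\theta)^\alpha u_0(\theta)$, where $u_0=Z^{-1}\int\chi e^{\theta\cdot x}dx$ is smooth and positive. Polynomials are dense in $C^1(\mathcal S)$, so the model is complete.

An observer who does not know that the measures are Gaussian can therefore identify the limiting energy from clouds of four points, but not from clouds of three.

### 5.2 Example 2: A Circle and a Möbius Band

Three points need not determine even the dimension. In Example 1, let the means be uniform on a small circle with angle $t\in\mathbb T$, and put

$$
\mu'_{t,s}=\tfrac{1+s}2\,\mu_t+\tfrac{1-s}2\,\mu_{t+\pi},\qquad|s|\le\sqrt3 .
$$

These measures have positive densities if the circle is small enough. They satisfy $\mu'_{t+\pi,-s}=\mu'_{t,s}$, and by completeness they form an embedded Möbius band.

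The uniform distributions on $[-\sqrt3,\sqrt3]$ and on $\{-1,1\}$ have the same first three moments. So when $(t,s)$ is uniform, the band has the same three-point law as the circle. By Theorem 4.2, a fourth point tells them apart.
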